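# Reliability and Random-Cluster Measures as Packings of Rooted Directed Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the edges of a finite rooted directed graph be open independently, with positive probabilities p(e), and suppose the graph has a spanning arborescence. We show that one packing of rooted directed cuts, for the weights −log p(e), gives exactly the probability that every vertex can be reached, for all sets of roots at once. A packing of polynomial size that does this approximately can be constructed in randomized polynomial time. An exact packing also exists for the random-cluster model with 0 < q ≤ 1. Two results follow for this model and for weighted random forests: edges with a common end are negatively correlated in every finite graph, and the wired infinite-volume limit exists on every locally finite graph.

**1. Introduction.** Let G be a finite directed graph without loops, with vertex set N and root r, and put U = N − r. We assume that G has a spanning arborescence rooted at r. A nonempty set X ⊆ U determines a *rooted directed cut*, consisting of the edges that enter X. Given nonnegative edge weights w, a *packing* of these cuts is a family of numbers y(X) ≥ 0 such that

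$$\sum_{X:\ j\in X,\ i\notin X} y(X)\ \le\ w(e)\qquad\text{for every edge } e=(i,j). \tag{1.1}$$

Fulkerson [5] proved that the largest total weight of a packing is the least weight of a spanning arborescence, and that an integer packing attains it when w is integer. His algorithm assigns the numbers y(X) in sequence and never revises one.

Now let each edge e be *open* with probability p(e) = e^{−w(e)}, independently of the others, and *closed* otherwise. For F ⊆ U, let Z(F) be the probability that every vertex of F can be reached from N − F along open edges. Thus Z(U) is the *reliability* of G, and Z(F) is the reliability when all vertices outside F serve as roots. Packings of cuts have long been used to bound reliabilities [4]. In Section 2 we show that there is a packing for which

$$Z(F)=\exp\Big(-\sum_{X\subseteq F}y(X)\Big)\qquad\text{for all } F. \tag{1.2}$$

Its weights are also assigned in sequence, and Fulkerson's theorem is a limiting case. The proof joins two known facts. One is the structure of minimal unreachable sets, used by Gorodezky and Pak [6] and by Guo and Jerrum [9]. The other is a sign property of the logarithm of Shearer's polynomial [13,14].

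In Section 3 we extend (1.2) from reliability to the random-cluster model of an undirected graph, in which a set of open edges receives a factor q for each component. For q ≥ 1 the theory of this model rests on the FKG inequality, which fails for q < 1 [7]. It has been conjectured that any two edges are negatively correlated when q < 1, and likewise in the limiting cases of random forests and random connected subgraphs [7,8,11,12]. Earlier results cover series-parallel graphs [15], the inequality weakened by a factor 2 [1], and adjacent edges in forests with large edge weights [10].

We prove the conjectured inequality for edges with a common end, in all finite graphs and for all edge parameters (Theorem 3.2). We also prove that the wired measures converge on every locally finite graph, for 0 < q ≤ 1 and for forests, and that for constant parameters the limit on Z^d is ergodic (Theorem 3.3). We know of no earlier proof of either theorem in this generality. We do not settle the conjecture for arbitrary pairs of disjoint edges, nor the existence of the free limit.

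The packing in (1.2) can use exponentially many cuts. In Section 4 we construct, for directed graphs, a packing of polynomial size that satisfies (1.2) approximately for all F at once. An approximation scheme for a single value Z(F) is due to Chen and Liu [3], and we use it as a subroutine.

**2. The packing y.** If Z is any positive function on the subsets of a finite set, with Z(∅) = 1, then (1.2) has exactly one solution. By Möbius inversion it is

$$y(X)=-\sum_{F\subseteq X}(-1)^{|X-F|}\log Z(F). \tag{2.1}$$

What has to be decided is its sign. The next lemma is a form of the sign property in [13], and we give a direct proof.

**Lemma 2.1.** *Let s(X) ≥ 0 for the nonempty subsets X of a finite set U. For F ⊆ U let*

$$Z(F)=\sum_{\{X_1,\dots,X_k\}}(-1)^k\,s(X_1)\cdots s(X_k), \tag{2.2}$$

*where the sum is over all families of pairwise disjoint nonempty subsets of F, the empty family included. If Z(F) > 0 for all F ⊆ U, then the numbers (2.1) are nonnegative.*

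*Proof.* Call a function of F *good* if it is a nonnegative linear combination of the indicators [Y ⊆ F], where Y = ∅ is allowed. Sums of good functions are good. So are products, because [Y ⊆ F][Y′ ⊆ F] = [Y ∪ Y′ ⊆ F]. So are pointwise limits, because the coefficients are linear functions of the values.

We use induction on |U|. Take v ∈ U, and suppose y(X) ≥ 0 for X ⊆ U − v. Let F ⊆ U − v. Sorting the families in (2.2) by the member that contains v, if there is one, we get

$$Z(F+v)=Z(F)-\sum_{v\in C\subseteq F+v}s(C)\,Z(F-C).$$

Hence Z(F+v)/Z(F) = 1 − g(F), where by (1.2)

$$g(F)=\sum_{C\ni v}s(C)\,[C-v\subseteq F]\,\exp\Big(\sum_{X\subseteq U-v,\ X\cap C\ne\emptyset}y(X)\,[X\subseteq F]\Big).$$

The exponential series shows that g is good. Also 0 ≤ g(F) < 1, since Z(F+v) > 0. Therefore

$$\sum_{Y\subseteq F}y(Y+v)=-\log\frac{Z(F+v)}{Z(F)}=\sum_{h\ge1}\frac{g(F)^h}{h} \tag{2.3}$$

is good. This says that y(Y+v) ≥ 0 for all Y ⊆ U − v. ∎

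**Theorem 2.2.** *Let G have a spanning arborescence rooted at r, and let 0 < p(e) ≤ 1 for all e. The unique solution y of (1.2) is a packing of rooted directed cuts for the weights w = −log p.*

*Proof.* Call a nonempty set X a *cluster* if no open edge enters X and the open edges within X make it strongly connected. Every vertex of F can be reached from N − F if and only if F contains no cluster.

Distinct clusters are disjoint, since they are strong components of the open subgraph. The event that X is a cluster depends only on edges with heads in X, so these events are independent for disjoint sets. Inclusion and exclusion now gives (2.2), with s(X) the probability that X is a cluster. The spanning arborescence shows that Z(F) > 0. By Lemma 2.1, y ≥ 0.

Let e = (i,j) be an edge with j ≠ r, and put F = U − {i}. By (1.2), the left side of (1.1) is log Z(F−j) − log Z(F). The event that F − j contains no cluster is independent of e. If this event occurs and e is open, then F contains no cluster. Thus Z(F) ≥ p(e)Z(F−j), which is (1.1). ∎

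To recover the theorem of [5], let w be integer and take p = e^{−βw}. Let μ(F) be the least weight of a set of edges through which all of F can be reached from N − F. If G has m edges, then

$$e^{-\beta\mu(F)}\le Z(F)\le 2^m e^{-\beta\mu(F)}.$$

By (2.1), the packings y/β for the weights w converge, as β → ∞, to the vector with components Σ_{F⊆X} (−1)^{|X−F|} μ(F). This is an integer packing of total weight μ(U). It is maximum because a spanning arborescence meets every rooted cut.

**3. Undirected graphs.** In this section G is undirected and has no loops; parallel edges are allowed. Until Theorem 3.3 it is finite. Edges are open independently with probabilities 0 < p(e) < 1, and E denotes expectation for this distribution. Put t(e) = p(e)/(1−p(e)). For a set A of edges we write p^A, t^A, and so on, for products over A.

For F ⊆ N let k(F) be the number of components of the open subgraph that lie entirely in F. Fix 0 < q ≤ 1 and define

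$$Z(F)=\mathrm E\,q^{k(F)}. \tag{3.1}$$

At q = 0 this would be the reliability with root set N − F. The *random-cluster measure* φ has density q^{k(N)}/Z(N) with respect to the independent distribution. The measure φ_F with density q^{k(F)}/Z(F) is the random-cluster measure on F with *wired* boundary.

**Theorem 3.1.** *For 0 < q ≤ 1, the function (3.1) has the form (1.2) with y(X) ≥ 0 for all nonempty X ⊆ N. Inequality (1.1) holds for both directions of every edge, with w(e) = −log(p(e) + q(1−p(e))).*

*Proof.* We bring Z into the form (2.2). Let E(S) be the set of edges with both ends in S, and let c(S,A) be the number of components of the graph (S,A). Expanding q^{k(F)} = (1 + (q−1))^{k(F)} gives one term for each union S of open components inside F. Hence

$$Z(F)=\sum_{S\subseteq F}\ \prod_{e\text{ with one end in }S}(1-p(e))\sum_{A\subseteq E(S)}p^A(1-p)^{E(S)-A}(q-1)^{c(S,A)}.$$

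From the term for S we take out the factor

$$a(S)=\prod_{i\in S}\ \prod_{e\text{ at }i}(1-p(e)),$$

in which each edge of E(S) occurs twice. What remains for an edge of A is p/(1−p)² = t(1+t). What remains for an edge of E(S) − A is 1/(1−p) = 1 + t. Multiplying out the latter factors gives

$$t^A(1+t)^A(1+t)^{E(S)-A}=\sum_{A\subseteq H\subseteq E(S)}t^H(1+t)^A .$$

It follows that

$$Z(F)=\sum_{S\subseteq F}a(S)\sum_{H\subseteq E(S)}t^H\,T(S,H),\qquad T(S,H)=\sum_{A\subseteq H}(1+t)^A(q-1)^{c(S,A)}. \tag{3.2}$$

Each of a(S), t^H and T(S,H) is multiplicative over the components of (S,H). So (3.2) is (2.2), with

$$s(X)=-a(X)\sum_{H\subseteq E(X),\ (X,H)\text{ connected}}t^H\,T(X,H).$$

We claim that T(Γ) ≤ 0 for every connected graph Γ, loops now being allowed. A single vertex without edges has T = q − 1 ≤ 0. Otherwise choose an edge e. Splitting the sum that defines T according as e ∈ A or not, we find

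$$T(\Gamma)=\begin{cases}(2+t(e))\,T(\Gamma-e)&\text{if } e \text{ is a loop},\\ (q+t(e))\,T(\Gamma/e)&\text{if } e \text{ is a bridge},\\ T(\Gamma-e)+(1+t(e))\,T(\Gamma/e)&\text{otherwise.}\end{cases}$$

For a bridge we have used T(Γ−e) = (q−1)T(Γ/e). The graphs on the right are connected and the coefficients are positive, so the claim follows by induction on the number of edges. Thus s ≥ 0. Since Z(F) > 0, Lemma 2.1 gives y ≥ 0.

Finally, let e have ends i and j. The number k(N−i−j) does not depend on the state of e. The number k(N−i) equals it when e is open, and exceeds it by at most one when e is closed. Hence

$$Z(N-i)\ \ge\ \big(p(e)+q(1-p(e))\big)\,Z(N-i-j),$$

and this is (1.1). ∎

Two limits of φ as q → 0 are of interest in themselves. If t(e) = q·u(e) with u(e) > 0 fixed, the limit is the *forest measure*, which gives a forest A probability proportional to u^A. If p is fixed and G is connected, the limit is the *connected-subgraph measure*, the independent distribution conditioned on connecting all of N. For forests, an expansion of the type (2.2) can also be read from the Grassmann integral in [2].

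**Theorem 3.2.** *Let φ be a random-cluster measure with 0 < q ≤ 1, a forest measure, or a connected-subgraph measure on a finite graph. Let A and B be disjoint sets of edges, each forming a connected subgraph, and suppose these two subgraphs have a common vertex. Then*

$$\varphi(A\cup B\text{ open})\ \le\ \varphi(A\text{ open})\,\varphi(B\text{ open}).$$

*In particular, any two edges with a common end are negatively correlated.*

*Proof.* By continuity it is enough to treat q > 0. Take the common vertex as the root r, and let V(A) be the set of ends of edges of A. When all of A is open, k(N) = 1 + k(N − V(A)). The number k(N − V(A)) does not depend on the states of the edges in A. Similarly Z(N) = qZ(N−r). Therefore

$$\varphi(A\text{ open})=p^A\,\frac{Z(N-V(A))}{Z(N-r)}=p^A\exp\Big(\sum_{X\subseteq N-r,\ X\cap V(A)\neq\emptyset}y(X)\Big).$$

The same formula holds for B and for A ∪ B. Dividing, we obtain

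$$\frac{\varphi(A\cup B\text{ open})}{\varphi(A\text{ open})\,\varphi(B\text{ open})}=\exp\Big(-\sum y(X)\Big), \tag{3.3}$$

where the sum is over the sets X ⊆ N − r that meet both V(A) and V(B). By Theorem 3.1 the right side is at most 1. ∎

For two edges at r, the sum in (3.3) is the total packing weight of the rooted cuts that contain both of them.

Now let G be countable and locally finite. For finite F the number k(F) depends only on the edges that touch F, so Z(F) and φ_F are defined as before. By (2.1), the weight y(X) depends only on the edges that touch X. It is therefore not revised as F grows, and this is what gives convergence.

The *wired forest measure* on F is defined as follows. Consider the sets A of edges touching F that contain no circuit after N − F is identified to one vertex. Give such a set probability u^A/Φ(F), where Φ(F) is the normalizing sum.

**Theorem 3.3.** *Let G be a countable, locally finite graph. Let φ_F be the wired random-cluster measures for fixed 0 < q ≤ 1 and 0 < p(e) < 1, or the wired forest measures for fixed u(e) > 0. Then φ_F converges weakly as the finite set F increases to N, and the limit does not depend on the increasing sequence. The limit is invariant under the automorphisms of G that preserve the edge parameters. On Z^d with a constant edge parameter, it is ergodic under translations.*

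*Proof.* We first put the forest case in the form (1.2). For a set A of open edges touching F we have |A| + k(F) ≥ |F|, with equality just when A is counted in Φ(F). So with t = qu we have q^{−|F|}Z(F) → Φ(F) as q → 0. The factor q^{−|F|} affects (2.1) only for singletons. Hence Φ has the form (1.2), with y(X) ≥ 0 whenever |X| ≥ 2. From here on, in the forest case, Z stands for Φ.

For finite sets K ⊆ F,

$$\sum_{X\subseteq F,\ X\cap K\ne\emptyset}y(X)=\log\frac{Z(F-K)}{Z(F)}. \tag{3.4}$$

In the random-cluster case the right side is at most |K| log(1/q), since k(F) ≤ k(F−K) + |K|. In the forest case it is at most 0, since each set counted in Φ(F−K) is counted in Φ(F). At most |K| terms on the left are negative. Thus the sum of y(X) over all finite X that meet K converges absolutely.

Let D be a finite set of edges and K the set of their ends. Let Z^D and y^D belong to the graph G − D. The last paragraph applies to y^D as well, and y^D(X) = y(X) when X misses K. For F ⊇ K,

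$$\varphi_F(D\text{ closed})=c^D\,\frac{Z^D(F)}{Z(F)}=c^D\exp\sum_{X\subseteq F,\ X\cap K\neq\emptyset}\big(y(X)-y^D(X)\big), \tag{3.5}$$

where c(e) = 1 − p(e) in the random-cluster case and c(e) = 1 for forests. By absolute convergence, (3.5) has a limit that does not depend on how F increases. Every cylinder probability is a finite linear combination of such terms. This proves convergence to a measure φ_∞. Invariance follows, because an automorphism carries one increasing sequence to another.

On Z^d, let D′ = D + x and K′ = K + x, where x is so large that K and K′ are disjoint. By (3.5),

$$\log\frac{\varphi_\infty(D\cup D'\text{ closed})}{\varphi_\infty(D\text{ closed})^2}=\sum_X\big(y^D(X)+y^{D'}(X)-y(X)-y^{D\cup D'}(X)\big).$$

A term vanishes unless X meets both K and K′. Such a set is not a singleton, so its term is at most y^D(X) + y^{D′}(X). After translating the second of these by −x, the whole sum is at most

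$$\sum_{X\text{ meets }K\text{ and }K+x}y^D(X)\ +\sum_{X\text{ meets }K\text{ and }K-x}y^D(X).$$

This tends to 0 as x → ∞, by dominated convergence.

Thus the covariance of the indicator of "D closed" with its translate by x has upper limit at most 0. The variance of the average of its translates over a large box therefore tends to 0. By the mean ergodic theorem, its conditional expectation given the invariant events is constant. These indicators span the cylinder functions, which are dense in L²(φ_∞). Hence φ_∞ is ergodic. ∎

**4. Algorithm and example.** We return to the directed graph of Section 2, with rational probabilities. The *in-set* of a vertex is the set of tails of the open edges entering it. Let π_F be the distribution of the in-sets of the vertices of F, conditioned on F containing no cluster. We use two published results.

(i) *Cluster popping* [6,9], an extension of Wilson's algorithm [16]. Give each vertex of F an infinite stack of independent in-sets, and look at the top entries. While F contains a cluster, choose one and discard the top entries at its vertices. If Z(F) > 0, this stops with probability one. The final top entries do not depend on the choices, and they have distribution π_F.

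(ii) There is a fully polynomial randomized approximation scheme for the reliability of a rooted directed multigraph with rational probabilities in [0,1]; see [3, Corollary C.12].

Fixing the state of an edge amounts to setting its probability to 0 or 1. By deciding edges one at a time, we can therefore use (ii) to sample π_F within total variation distance δ, in time polynomial in the input size and 1/δ. We describe the algorithm as though these samples were exact, and account for δ at the end.

The basic step is a backward depth-first search from a vertex v. It keeps a list L = (x_1,…,x_k) of vertices with their in-sets, where x_1 = v. To find the *next vertex*, take the last member of L whose in-set is not contained in L, and choose the first vertex of that in-set outside L, in a fixed order. A list built by this rule is *live* if it contains no cluster. Call z an *ancestor* of x if the recorded in-sets give an open path from z to x.

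If x_h has a member of its in-set outside L, then every later member of L, and the next vertex, is an ancestor of x_h. This is because each of them was chosen from the in-set of some x_j with j ≥ h. Two facts follow.

(a) *The next vertex of a live list is an ancestor of every member.* Since L contains no cluster, each member has an ancestor x_h in L, possibly itself, whose in-set is not contained in L.

(b) *If appending the next vertex to a live list creates a cluster C, then C is a final segment of the new list.* The new vertex lies in C. Let x_h be the first member of C, and let h ≤ l ≤ k. As C is strongly connected, some member of C among x_1,…,x_l has in its in-set a vertex outside x_1,…,x_l. So x_{l+1} is an ancestor of that member, and lies in C.

Define the *search from v* as follows. Start with v and a fresh random in-set. Repeatedly append the next vertex with a fresh random in-set, and delete any cluster as soon as it appears. By (b), the list remains live until it becomes empty.

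The search may take exponentially many steps, but we can jump over most of them.

**Lemma 4.1.** *Let L be live and let F ⊆ U be disjoint from L. Continue the search from L until the next vertex lies outside F or a cluster meeting L appears. The list at that moment has the same distribution as the list obtained by drawing the in-sets on F once from π_F, and extending L by the same rule up to the same stopping condition.*

*Proof.* Draw the fresh in-sets from the stacks in (i). Each cluster deleted before the stop lies in F, so its deletion is a step of cluster popping. At the stop, every added vertex still on the list has an ancestor outside F. This follows from (a) in the first case and from (b) in the second.

Complete the cluster popping. None of these vertices is popped, for the first to be popped would belong to a cluster in F and yet have an ancestor outside F. Thus the final top entries agree with the list. They have distribution π_F, and extending L according to them reproduces the list. ∎

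Suppose for the moment that every p(e) ≥ 1/2. Number the vertices of U as v_1,…,v_n so that each precedes its parent in a spanning arborescence, unless that parent is r. Put U_k = {v_1,…,v_k}. For F ⊆ U_{k−1} let

$$g_k(F)=1-Z(F+v_k)/Z(F).$$

The edge from the parent of v_k shows that g_k(F) ≤ 1/2.

Run the search from v_k until the list is empty or the next vertex lies outside U_k. In the first case let W be the set of all vertices other than v_k that were ever appended. In the second case the search *escapes*, and we regard W as contained in no set. If the in-sets on F have distribution π_F and that of v_k is fresh, then g_k(F) is the probability that v_k lies in a cluster within F + v_k. So Lemma 4.1, with L = (v_k), gives

$$\Pr(W\subseteq F)=g_k(F)\qquad\text{for all }F\subseteq U_{k-1}. \tag{4.1}$$

(If v_k alone is a cluster at the start, then W = ∅, in agreement with (4.1).)

To sample W, keep the set W′ of vertices met so far, and apply Lemma 4.1 repeatedly with F = W′ − L. If a jump ends at a next vertex outside F, then either the search escapes or we add that vertex to W′. If it ends at a cluster, we delete the cluster, and the list is shorter than before the jump. Hence at most (n+1)² jumps are needed.

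The weights are now assigned vertex by vertex, following (2.3). Fix 0 < η < 1/2, and put J = ⌈log₂(1/η)⌉ and M = ⌈(n+3)J²/η²⌉. For each k perform the following trial M times.

> Draw independent copies W_1,…,W_J of W. For each h ≤ J such that none of the first h searches escaped, add 1/(hM) to the weight ŷ of the set {v_k} ∪ W_1 ∪ … ∪ W_h.

By (4.1), the expected weight that stage k places on subsets of F + v_k is Σ_{h≤J} g_k(F)^h/h. This is within 2^{−J} ≤ η of (2.3). Each trial contributes at most J/M. By Hoeffding's inequality, the weight differs from its expectation by more than η with probability at most 2e^{−2(n+3)}. There are fewer than 2^n pairs (k,F). Adding over the stages, we have with probability at least 9/10

$$\Big|\sum_{X\subseteq F}\hat y(X)+\log Z(F)\Big|\le 2n\eta\qquad\text{for all }F\subseteq U. \tag{4.2}$$

Smaller probabilities are handled by subdivision. For an edge e = (i,j) with p(e) < 1/2, write p(e) = 2^{−l}p′ with 1/2 ≤ p′ < 1. Replace e by a path with l new vertices, whose edges have probabilities 1/2,…,1/2,p′. Add an edge of probability 1 from j to each new vertex. The new graph has polynomial size, and Z(F) equals the corresponding value for F together with all the new vertices.

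Run the algorithm on the new graph, with n its number of non-root vertices. Replace each set X by X ∩ N and discard the empty sets. By (4.2), their weight is at most 2nη. Then (4.2) holds for G with right side γ = 4nη.

It remains to enforce (1.1). The load on an edge is a difference of two sums of the kind in (4.2), so it exceeds w(e) by at most 2γ. For each edge in turn, compute a nonnegative rational number between w(e) − γ and w(e). Lower the weights of cuts containing e until its load is at most that number. The total weight removed is at most 3mγ.

Given ε, take η = ε/(4n(3m+1)). Choose δ so that the errors of all the samples from (ii) add up to at most 1/10. We have proved the following.

**Theorem 4.2.** *Let G be a directed graph with a spanning arborescence rooted at r and rational probabilities 0 < p(e) ≤ 1, and let 0 < ε < 1. A randomized algorithm, running in time polynomial in the input size and 1/ε, lists a packing ŷ of polynomially many rooted directed cuts for the weights −log p. With probability at least 3/4,*

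$$e^{-\varepsilon}Z(F)\ \le\ \exp\Big(-\sum_{X\subseteq F}\hat y(X)\Big)\ \le\ e^{\varepsilon}Z(F)\qquad\text{for all }F\subseteq U.$$

For an example, let N = {r,a,b}. Give the edges (r,a), (r,b), (a,b), (b,a) the probabilities x³, x⁴, x, x. Then

$$Z(\{a\})=x+x^3-x^4,\qquad Z(\{b\})=x+x^4-x^5,\qquad Z(\{a,b\})=x^4+x^5+x^7-2x^8 .$$

The packing (2.1) is as follows.

| X | y(X) at x = 1/2 | limit of y(X)/log(1/x) as x → 0 |
|---|---|---|
| {a} | log(16/9) | 1 |
| {b} | log(32/17) | 1 |
| {a,b} | log(51/16) | 2 |

At x = 1/2 the edge (r,a) carries the load log(17/3), against its weight log 8. The total weight of the packing is log(32/3), and the reliability is 3/32. The last column is a maximum packing for the integer weights 3, 4, 1, 1. Its total, 4, is the weight of the arborescence {(r,a), (a,b)}.

**References**

[1] P. Brändén and J. Huh, Lorentzian polynomials, *Ann. of Math.* 192 (2020), 821–891.

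[2] S. Caracciolo, J. L. Jacobsen, H. Saleur, A. D. Sokal and A. Sportiello, Fermionic field theory for trees and forests, *Phys. Rev. Lett.* 93 (2004), 080601.

[3] X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724 (2026).

[4] C. J. Colbourn, Edge-packings of graphs and network reliability, *Discrete Math.* 72 (1988), 49–61.

[5] D. R. Fulkerson, Packing rooted directed cuts in a weighted directed graph, *Math. Programming* 6 (1974), 1–13.

[6] I. Gorodezky and I. Pak, Generalized loop-erased random walks and approximate reachability, *Random Structures Algorithms* 44 (2014), 201–223.

[7] G. R. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[8] G. R. Grimmett and S. N. Winkler, Negative association in uniform forests and connected graphs, *Random Structures Algorithms* 24 (2004), 444–460.

[9] H. Guo and M. Jerrum, A polynomial-time approximation algorithm for all-terminal network reliability, *SIAM J. Comput.* 48 (2019), 964–978.

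[10] X. Huang, On negative correlation of arboreal gas on some graphs, arXiv preprint (2023).

[11] J. Kahn, A normal law for matchings, *Combinatorica* 20 (2000), 339–391.

[12] R. Pemantle, Towards a theory of negative dependence, *J. Math. Phys.* 41 (2000), 1371–1390.

[13] A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma, *J. Stat. Phys.* 118 (2005), 1151–1261.

[14] J. B. Shearer, On a problem of Spencer, *Combinatorica* 5 (1985), 241–245.

[15] D. G. Wagner, Negatively correlated random variables and Mason's conjecture for independent sets in matroids, *Ann. Comb.* 12 (2008), 211–239.

[16] D. B. Wilson, Generating random spanning trees more quickly than the cover time, *Proc. 28th ACM Symposium on Theory of Computing* (1996), 296–303.
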